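# Approximation of Stochastic Programs with Complete Fixed Recourse by Programs with Simple Recourse

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a stochastic linear program with any number of stages, complete fixed recourse, constant costs and $N$ recourse variables, whose right-hand side and technology matrix depend additively on $r$ independent factors. Restricting the recourse to sums of functions of at most $d$ factors, and repairing sign violations at fixed prices, yields an upper bound in the form of a two-stage program with simple recourse. It is proved that this bound does not exceed the value of the original problem with slightly raised costs and with the fluctuations dilated by a factor $L$. For $d=1$ one may take $L=O(\log N)$, for all integrable distributions. For $d=2$ and uniformly subgaussian factors entering linearly, $L=O(\sqrt{\log Nr})$ suffices. For finite distributions with probabilities at least $p$, every fixed $L>1$ is reached with $d=O(\log(Nr/p))$. In each case the order in $N$ is best possible. If every recourse action can be undone at a bounded multiple of its cost, the bounds become relative errors. For finite distributions they then give an $O(\log N)$-approximation of polynomial size and, if $1/p$ is polynomially bounded, a randomized quasi-polynomial approximation scheme.

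## I. Introduction

The subject of this paper is the problem

$$\min\{c'x+\psi(x)\mid x\in X\},\tag{1}$$

where $X\subset\mathbb R^n$ is a nonempty polytope and $\psi(x)$ is the least expected cost of compensating a random vector $z=b(t)-A(t)x\in\mathbb R^m$. The data depend additively on random factors $t_1,\dots,t_r$, so that

$$z=z_0+\sum_{k=1}^r z_k(t_k),\qquad Ez_k=0\quad(k\ge1).\tag{2}$$

Every term is affine in $x$, which we suppress in the notation.

The compensation takes place in $T$ stages. At stage $i$ the factors $t_1,\dots,t_{r_i}$ are known, where $r_1\le\dots\le r_T=r$. The constant $(m\times N)$-matrix $W$ is block lower triangular with respect to the stages, and the rows of $z$ belonging to a stage depend only on the factors then known. If column $j$ belongs to stage $i$, we put $\tau(j)=r_i$.

A *rule* for $z$ is an integrable function $y(t)\in\mathbb R^N$ such that $Wy=z$ and each $y_j$ depends only on $t_1,\dots,t_{\tau(j)}$. The latter property is called nonanticipativity. A *policy* is a nonnegative rule. With a constant cost vector $q$,

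$$\psi(x)=\inf\{q'Ey\mid y\text{ is a policy for }z\}.$$

For $T=1$ this is $EQ(z)$, where $Q(z)=\min\{q'y\mid Wy=z,\ y\ge0\}$.

Throughout we assume:

A.1) The columns of each diagonal block of $W$ positively span the whole space.

A.2) The system $W'u\le q$ has a solution.

A.3) The factors are independent, and the terms in (2) are integrable.

By A.1) and forward substitution, for every column $j$ there is a vector $v^j\ge0$ with $Wv^j=0$ and $v^j_j\ge1$ which vanishes on the stages before that of $j$. It describes how to take action $j$ and undo it. We fix such vectors and numbers $M_j\ge q'v^j$. By A.2), $M_j\ge0$. The cheapest choice is found by $N$ deterministic linear programs.

A rule has *order* $d$ if it is a sum of integrable functions of at most $d$ factors each. Rules of order one are called *separable*. With $s^-=\max(-s,0)$ let

$$\Phi(y)=q'Ey+\sum_jM_jEy_j^-,\qquad \Psi_d(x)=\inf\{\Phi(y)\mid y\text{ is a rule of order }d\text{ for }z\}.\tag{3}$$

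Separable rules exist, because $W$ has a block lower triangular right inverse. The following fact is known; it is the principle behind the deflected decision rules of [7].

**Theorem 1.** For every rule $y$, the function $y+\sum_jy_j^-v^j$ is a policy with expected cost at most $\Phi(y)$. Hence $\psi\le\Psi_d$.

This is immediate from the properties of the $v^j$. If the coefficients of the rule are counted among the first-stage variables, then minimizing $c'x+\Psi_d(x)$ is a two-stage program with simple recourse, whatever $T$ may be.

Kall [13] approximated (1), for $T=1$, by discretizing the distribution. He pointed out that 50 random variables with 10 values each lead to $10^{50}$ blocks of constraints, and therefore recommended the method for problems with few factors. If the 50 variables are independent, a separable rule is described by 501 blocks. The question is how much is lost by this reduction.

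Separable upper bounds go back to Birge and Wallace [4] and Birge and Wets [5]. Linear rules are rarely optimal [9]. Their loss, and that of polynomial rules, can be estimated for a given instance by solving a dual problem [1, 14]. A priori ratios are known for special structures, such as robust covering problems [3, 8] and routing with independent demands [10]. For several stages, the usual sampling bounds are exponential in $T$ [18, 20], those for dual dynamic programming are exponential in the dimension of the state [15], and an approximation scheme is available for scalar states [11]. I know of no earlier a priori bound of the kind below for general $W$.

We compare $\Psi_d$ with a harder version of the same problem. For $L\ge1$ and $\varepsilon\ge0$ put

$$z^L=z_0+L\sum_{k=1}^rz_k,\qquad \psi_{L,\varepsilon}(x)=\inf\{(q+\varepsilon M)'Ey\mid y\text{ is a policy for }z^L\}.$$

The purpose of the paper is to prove, for $0<\varepsilon\le1$, that

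$$\psi(x)\le\Psi_d(x)\le\psi_{L,\varepsilon}(x)\quad\text{for all }x\tag{4}$$

in the following cases.

| Order | Factors | Sufficient dilation $L$ |
|---|---|---|
| $1$ | arbitrary | $2+2\ln(4N/\varepsilon)$ |
| $2$ | subgaussian with constant $a$ as in Theorem 4, entering linearly | $2a^{-1}\big(\pi\ln(24\sqrt{Nr}/\varepsilon^2)\big)^{1/2}$ |
| $d$ | finite, probabilities at least $p$ | $\big(4\sqrt{Nr}/(p\varepsilon^2)\big)^{1/(d+1)}$ |

These values involve neither the entries of $W$ nor the number of stages. Sections II and III contain the proofs. In Section IV we add an assumption on the costs, which turns (4) into relative error bounds and algorithms. Section V shows that the dependence on $N$ is sharp in all three lines, and that a relative bound needs some additional assumption.

## II. Separable Rules

The separable part of a nonnegative function may take negative values, but its lower tail is short.

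**Lemma 1.** Let $f(t)\ge0$, $Ef=1$, $Ef^2<\infty$, and $f_k=E[f\mid t_k]-1$. For every $S\subset\{1,\dots,r\}$ and $\lambda>0$,

$$P\Big(\min_l\sum_{k\in S,\,k\le l}f_k<-\lambda\Big)\le e^{-\lambda}Ef^2 .$$

*Proof.* For $s\ge-1$ we have

$$e^{-s}-1+s\le(1+s)\ln(1+s)-s .$$

Indeed, both sides vanish at $0$ together with their first derivatives, and the second derivatives satisfy $e^{-s}\le1/(1+s)$. Hence $Ee^{-f_k}\le e^{H_k}$, where $H_k=E(1+f_k)\ln(1+f_k)\ge0$.

The product $G=\prod_k(1+f_k)$ has mean one. Two applications of Jensen's inequality give

$$\sum_kH_k=Ef\ln G\le Ef\ln f\le\ln Ef^2 .$$

By independence, $E\exp(-\sum_{k\in S}f_k)\le Ef^2$. Now apply Doob's inequality to the submartingale $\exp(-\sum_{k\in S,\,k\le l}f_k)$. q.e.d.

**Theorem 2.** If $0<\varepsilon\le1$ and $L\ge2+2\ln(4N/\varepsilon)$, then $\Psi_1\le\psi_{L,\varepsilon}$.

*Proof.* We have $\Phi(\bar y)=\max_sE(q-s)'\bar y$, where $s$ ranges over the measurable functions with $0\le s(t)\le M$. This set is convex and weak* compact in $L_\infty$, and $\Psi_1$ is finite by A.2) and Theorem 1. The minimax theorem therefore gives an $s$ for which the infimum of $E(q-s)'\bar y$ over the separable rules equals $\Psi_1$. These rules form an affine space, so

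$$E(q-s)'\bar y=\Psi_1\quad\text{for every separable rule }\bar y.\tag{5}$$

The separable rules are the sums $\bar y_0+\sum_k\bar y_k(t_k)$ with $W\bar y_0=z_0$ and

$$W\bar y_k=z_k,\qquad E\bar y_k=0,\qquad \bar y_{kj}=0\ \text{ if }k>\tau(j).\tag{6}$$

Put $s_k=E[s\mid t_k]-Es$. The terms $\bar y_k$ can be varied one at a time. By (5), the number $\gamma_k=-Es_k'\bar y_k$ is thus the same for all solutions of (6). Let $S=\{k\mid\gamma_k>0\}$.

Now let $y$ be any policy for $z^L$. Since $WEy=z_0$, we may take $\bar y_0=Ey$ in (5), and obtain

$$\Psi_1\le(q-Es)'Ey+\sum_{k\in S}\gamma_k.\tag{7}$$

Put $\alpha=Es+\varepsilon M$ and $\lambda=\ln(4N/\varepsilon)$. Let $\chi_k$ be the indicator of the event

$$\sum_{i\in S,\,i\le l}s_{ij}\ge-\lambda\alpha_j\quad\text{for all }j\text{ and all }l<k .$$

It depends only on $t_1,\dots,t_{k-1}$. If $M_j=0$, the condition for $j$ is trivial. Otherwise $f=(s_j+\varepsilon M_j)/\alpha_j$ has mean one and $Ef^2\le\sup f\le2/\varepsilon$. Lemma 1 gives

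$$E\chi_k\ge1-Ne^{-\lambda}\cdot2/\varepsilon=1/2 .$$

Moreover $s_k\ge-\alpha$, so the stopped sum passes its barrier by at most $\alpha$:

$$\sum_{k\in S}\chi_ks_k\ge-(\lambda+1)\alpha.\tag{8}$$

Define

$$\bar y_k=\frac{E[\chi_ky\mid t_k]-E\chi_ky}{L\,E\chi_k}.$$

This is a solution of (6). The first equation holds because $\chi_k$, and $\chi_kz_i$ for $i\ne k$, are independent of $t_k$. The last holds because $\chi_ky_j$ is independent of $t_k$ when $k>\tau(j)$. Consequently, for $k\in S$,

$$E\chi_ks_k'y=-L\,E\chi_k\cdot\gamma_k\le-(\lambda+1)\gamma_k .$$

Multiplying (8) by $y\ge0$ and taking expectations, we find $\sum_{k\in S}\gamma_k\le\alpha'Ey$. Together with (7) this gives $\Psi_1\le(q+\varepsilon M)'Ey$. q.e.d.

For $T=1$, symmetric recourse and random signs as factors, the problem just treated is that of lifting a Rademacher sum through a quotient map of $\ell_1^N$. That case belongs to the theory of $K$-convexity (cf. [17]), which gives the order $\sqrt{\log N}$. Lemma 1 and the stopping argument allow one-sided constraints, arbitrary distributions and several stages. Entropy bounds for nonnegative functions arising from linear programs were used for another purpose in [6].

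## III. Rules of Higher Order

We write $\|\cdot\|_s$ for the $L_s$-norm. Rules of higher order will be obtained by truncating an orthogonal expansion of a policy. This requires second moments, whereas the cost controls only first moments. The next lemma bridges the gap while preserving the equations.

**Lemma 2.** Suppose that each factor takes finitely many values, each with probability at least $p$. Let $y$ be a policy for a right-hand side of the form (2), let $\mu=Ey$, and let $0<\varepsilon\le1$. Then there are nonanticipative functions $y^\circ\ge0$ and $y^*$ with $W(y^\circ+y^*)=Wy$, $Ey^\circ=\mu$, $Ey^*=0$ and

$$\|y_j^\circ\|_2\le\frac{2\sqrt{Nr}}{p\varepsilon}\,\mu_j,\qquad\|y_j^*\|_2\le\frac\varepsilon2\,\mu_j\qquad(j=1,\dots,N).$$

*Proof.* Put $Y^k=E[y\mid t_1,\dots,t_k]$ and $R=4Nr/(p\varepsilon^2)$. Let $\chi_k$ be the indicator of the event that $Y^l\le R\mu$ for all $l<k$. By Doob's inequality, $P(\chi_k=0)\le N/R$. Define

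$$y^\circ=\mu+\sum_k\chi_k(Y^k-Y^{k-1}),\qquad y^*=\sum_k(1-\chi_k)\big(E[y\mid t_k]-\mu\big).$$

The matrix $W$ maps both $Y^k-Y^{k-1}$ and $E[y\mid t_k]-\mu$ to the $k$-th term of the right-hand side. The $j$-th components of both vanish for $k>\tau(j)$, and both are martingale differences. This proves the assertions on the equations, nonanticipativity and the means.

The function $y^\circ$ is a stopped nonnegative martingale. Since $Y^k\le Y^{k-1}/p$, we have $0\le y^\circ\le R\mu/p$, whence $\|y_j^\circ\|_2^2\le R\mu_j^2/p$.

The terms of $y_j^*$ are orthogonal, and $E[y_j\mid t_k]$ has variance at most $\mu_j^2/p$. Hence $\|y^*_j\|_2^2\le r(N/R)\mu_j^2/p=\varepsilon^2\mu_j^2/4$. q.e.d.

We use the orthogonal decomposition $f=\sum_Sf_S$ of a function of independent variables [16, Ch. 8], in which

$$f_S=\sum_{J\subset S}(-1)^{|S\setminus J|}E[f\mid t_k,\ k\in J].\tag{9}$$

For $0\le\rho\le1$ the noise operator $U_\rho f=\sum_S\rho^{|S|}f_S$ preserves nonnegativity: it averages $f$ after resampling each factor with probability $1-\rho$. Truncating $U_\rho$ is a standard device in the analysis of Boolean functions [16].

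**Theorem 3.** Suppose that each factor takes finitely many values, each with probability at least $p$. If $d\ge1$, $0<\varepsilon\le1$ and $L^{d+1}\ge4\sqrt{Nr}/(p\varepsilon^2)$, then $\Psi_d\le\psi_{L,\varepsilon}$.

*Proof.* Let $\rho=1/L$ and $Kf=\sum_{|S|\le d}\rho^{|S|}f_S$, applied componentwise to vectors. The operator $K$ preserves means and nonanticipativity, and $Kz^L=z$. By orthogonality,

$$\|Kf\|_2\le\|f\|_2,\qquad\|Kf-U_\rho f\|_2\le\rho^{d+1}\|f\|_2 .$$

Take a policy $y$ for $z^L$ and apply Lemma 2. Then $\bar y=K(y^\circ+y^*)$ is a rule of order $d$ for $z$, with mean $\mu$. Since $U_\rho y_j^\circ\ge0$,

$$E\bar y_j^-\le\rho^{d+1}\|y_j^\circ\|_2+\|y_j^*\|_2\le\varepsilon\mu_j .$$

Thus $\Phi(\bar y)\le(q+\varepsilon M)'\mu$. q.e.d.

For fixed $d$ this dilation is a power of $N$. For subgaussian factors we can do much better already with $d=2$. The reason is that the quadratic truncation nearly preserves positivity, even when it is a poor approximation of $U_\rho$.

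Let $g$ be a standard normal vector in $\mathbb R^r$, and let $P_l$ be the projection onto the Hermite polynomials of total degree $l$ in $g$. Beckner's inequality [2] states that for $0<\theta\le1$, $s=1+\theta^2$ and $1/s+1/s'=1$,

$$\Big\|\sum_l(i\theta)^lP_lf\Big\|_{s'}\le\|f\|_s .\tag{10}$$

**Lemma 3.** Let $0<\delta\le1$, $0<\rho\le(8\ln(3/\delta))^{-1/2}$ and $K=P_0+\rho P_1+\rho^2P_2$. Then every square integrable $f(g)\ge0$ satisfies $E(Kf)^-\le\delta\|f\|_2$.

*Proof.* First let $f,h\ge0$ be square integrable with mean one. Put $a_l=E(hP_lf)$ and $\Lambda=\ln(\|f\|_2\|h\|_2)$. Hölder's inequality gives $\|f\|_s\le\|f\|_2^{2(s-1)/s}\le\|f\|_2^{2\theta^2}$, and likewise for $h$. By (10),

$$\Big|\sum_l(i\theta)^la_l\Big|^2\le\|f\|_s^2\,\|h\|_s^2\le e^{4\theta^2\Lambda}.$$

As $\theta\to0$, the left side is $1+\theta^2(a_1^2-2a_2)+O(\theta^4)$. Hence $a_2\ge a_1^2/2-2\Lambda$, and

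$$E(hKf)=1+\rho a_1+\rho^2a_2\ge\tfrac12+\tfrac12(1+\rho a_1)^2-2\rho^2\Lambda .\tag{11}$$

In particular, $E(hKf)\ge0$ whenever $\|f\|_2$ and $\|h\|_2$ are at most $3/\delta$.

Now let $f\ge0$ be arbitrary with $\|f\|_2=1$. The function $\tilde f=(f+\delta/2)/(Ef+\delta/2)$ has mean one and $\|\tilde f\|_2\le3/\delta$. Let

$$B=\{K\tilde f<0\}=\{Kf<-\delta/2\}.$$

If $P(B)>\delta^2/4$, then $h=1_B/P(B)$ has mean one, $\|h\|_2<2/\delta$ and $E(hK\tilde f)<0$, contrary to (11). Therefore $P(B)\le\delta^2/4$, and

$$E(Kf)^-\le\delta/2+\|Kf\|_2\sqrt{P(B)}\le\delta.\qquad\text{q.e.d.}$$

**Theorem 4.** Let the factors be real with mean zero, and let $z_k=t_k\zeta_k$ with nonrandom vectors $\zeta_k$. Suppose that for some $a>0$ and all $k$,

(i) $E\varphi(t_k)\le E\varphi(g_k)$ for all convex $\varphi$, where $g_k$ is standard normal;

(ii) the mean absolute deviation of $t_k$ from its median is at least $a$.

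If $0<\varepsilon\le1$ and $L\ge2a^{-1}\big(\pi\ln(24\sqrt{Nr}/\varepsilon^2)\big)^{1/2}$, then $\Psi_2\le\psi_{L,\varepsilon}$.

The scale of $t_k$ may be absorbed in $\zeta_k$, and (i) holds whenever $|t_k|\le\sqrt{2/\pi}$. Thus normal factors, uniform factors and fair signs are covered with an absolute constant $a$.

*Proof.* Split the distribution of $t_k$ into its upper and lower halves, dividing an atom at the median if necessary. This gives a fair sign $\sigma_k$ with $Et_k\sigma_k\ge a$. After flipping the sign with a suitable probability, we have $E[t_k\mid\sigma_k]=a\sigma_k$. We do this independently for all $k$.

Let $y$ be a policy for $z^L$ with mean $\mu$. Then $E[y\mid\sigma]$ is a policy, in the factors $\sigma_k$, for $z_0+aL\sum_k\sigma_k\zeta_k$. Apply Lemma 2 to it with $p=1/2$, and regard $y^\circ$ and $y^*$ as functions of $g$ by setting $\sigma_k=\operatorname{sign}g_k$.

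Put $\rho=\sqrt{\pi/2}/(aL)$ and $\delta=\varepsilon^2/(8\sqrt{Nr})$. These numbers satisfy the hypothesis of Lemma 3. The operator $K$ of that lemma preserves means and nonanticipativity, and $K(\operatorname{sign}g_k)=g_k/(aL)$. Hence $\hat y=K(y^\circ+y^*)$ is a quadratic polynomial in $g$ and a rule for $z_0+\sum_kg_k\zeta_k$. Its mean is $\mu$, and

$$E\hat y_j^-\le\delta\|y_j^\circ\|_2+\|y_j^*\|_2\le\varepsilon\mu_j .$$

By (i) and Strassen's theorem [19], there are independent pairs $(t_k,g_k)$ with the given marginals and $E[g_k\mid t_k]=t_k$. For this coupling, $\bar y=E[\hat y\mid t]$ is a rule of order two for $z$. Jensen's inequality gives $\Phi(\bar y)\le(q+\varepsilon M)'\mu$. q.e.d.

## IV. Error Bounds and Algorithms

In the two-stage case the raised costs in (4) can always be replaced by an explicit additive term. Let $w_j$ be the $j$-th column of $W$.

**Corollary 1.** Let $T=1$ and take the cheapest repair prices, $M_j=q_j+Q(-w_j)$. Under the hypotheses of Theorem 2, 3 or 4, with the corresponding order $d$,

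$$EQ(z)\le\Psi_d(x)\le EQ(z^L)+\varepsilon N\,E\big[Q(z^L)+Q(-z^L)\big].$$

*Proof.* Choosing optimal basic solutions gives an optimal policy $y$ for $z^L$. For each $j$, duality provides a $u$ with $W'u\le q$ and $q_j-w_j'u=M_j$. Then

$$M_jy_j\le(q-W'u)'y=Q(z^L)-u'z^L\le Q(z^L)+Q(-z^L).$$

Sum over $j$ and insert the result in (4). q.e.d.

For the rest of this section $T$ is arbitrary, and we assume in addition:

A.4) There is a $\kappa\ge2$ with $q'v^j\le\kappa q_j$ for all $j$. We take $M=\kappa q$.

This implies $q\ge0$. Every problem with $q>0$ satisfies A.4) for some $\kappa$. If each action has an opposite action at the same stage and the same cost, one may take $\kappa=2$.

**Corollary 2.** Assume A.4). Then for all $x$:

a) $\Psi_1\le4\kappa\,(1+\ln(4N\kappa))\,\psi$.

b) For factors as in Theorem 4, $\Psi_2\le4\kappa a^{-1}\big(\pi\ln(24\kappa^2\sqrt{Nr})\big)^{1/2}\,\psi$.

c) For factors as in Theorem 3 and $0<\eta\le1$, we have $\Psi_d\le(1+\eta)^2\psi$ as soon as

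$$d\ge\frac{2\kappa}{\eta}\ln\frac{4\kappa^2\sqrt{Nr}}{p\eta^2}.\tag{12}$$

*Proof.* If $y$ is a policy for $z$ with mean $\mu$, then

$$Ly+(L-1)\Big(\sum_j\mu_jv^j-\mu\Big)$$

is a policy for $z^L$. Its expected cost is at most $(1+\kappa(L-1))\,q'\mu$. Therefore

$$\psi_{L,\varepsilon}\le(1+\varepsilon\kappa)\,(1+\kappa(L-1))\,\psi .$$

For a) and b) take $\varepsilon=1/\kappa$, so that the right side is at most $2\kappa L\psi$. For c) take $\varepsilon=\eta/\kappa$ and $L=1+\eta/\kappa$, and use $\ln L\ge\eta/(2\kappa)$. q.e.d.

The expectations in (3) still extend over all scenarios. We now remove them, assuming that the factors have explicitly given finite distributions. For a real function $f=Ef+\sum_kf_k(t_k)$ with $Ef_k=0$, put

$$\nu(f)=\min\Big\{\sum_kE|f_k-h_k|+\Big(\sum_kEh_k^2\Big)^{1/2}\ \Big|\ h_k=h_k(t_k),\ Eh_k=0\Big\},$$

and define

$$\Gamma(x)=\min\Big\{q'Ey+\frac\kappa2\sum_jq_j\,\nu(y_j)\ \Big|\ y\text{ is a separable rule for }z,\ Ey\ge0\Big\}.$$

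**Theorem 5.** Assume A.4), and let each factor take at most $\ell$ values. Then minimizing $c'x+\Gamma(x)$ over $X$ is a second-order cone program with $O(n+Nr\ell)$ variables and, apart from $x\in X$, with $O((m+N)r\ell)$ constraints. For every $x$, the repaired optimal rule has expected cost at most $\Gamma(x)$, and

$$\psi(x)\le\Gamma(x)\le22\kappa\,(1+\ln(16N))\,\psi(x).$$

*Proof.* The size is clear from (6). We first verify the following inequality of Rosenthal type (cf. [12]):

$$E|f-Ef|\le\nu(f)\le\tfrac{16}3E|f|.\tag{13}$$

The left part follows from the triangle and Schwarz inequalities. For the right part, duality gives centered functions $u_k(t_k)$ with $|u_k|\le2$, $\sum Eu_k^2\le1$ and $\sum Eu_kf_k\ge\nu(f)$. Replacing some of them by zero, we may assume that each $Eu_kf_k$ is nonnegative. Let $\chi_k$ indicate that $|\sum_{i\le l}u_i|\le2$ for all $l<k$. Then $E\chi_k\ge3/4$ by Kolmogorov's inequality, and $|\sum\chi_ku_k|\le4$. Hence

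$$4E|f|\ge E\Big(f\sum_k\chi_ku_k\Big)=\sum_kE\chi_k\,Eu_kf_k\ge\tfrac34\,\nu(f).$$

If $Ey\ge0$, then $Ey_j^-\le\frac12E|y_j-Ey_j|\le\frac12\nu(y_j)$. So the objective defining $\Gamma$ is at least $\Phi(y)$, and Theorem 1 gives the assertion on the repaired rule and $\psi\le\Gamma$.

For the upper bound, let $y$ be a policy for $z$ with mean $\mu$. Consider the problem with matrix $(W,-W)$, costs $(q,q)$, repair prices $(2q,2q)$ and right-hand side $z-z_0$. The positive and negative parts of $y-\mu$ form a policy for it, with cost at most $2q'\mu$. Its right-hand side has mean zero, so dilation is just multiplication by $L$.

Apply Theorem 2 to this problem with $\varepsilon=1/2$ and $L=2+2\ln(16N)$. The infimum in (3) is attained, since it is a finite linear program. Subtracting the two halves of an optimal rule, we obtain a separable rule $Y$ for $z-z_0$ with

$$\sum_jq_jE|Y_j|\le4L\,q'\mu .$$

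Now $\mu+Y-EY$ is admissible for $\Gamma$, and (13) gives

$$\Gamma\le\big(1+\tfrac{32}3\kappa L\big)q'\mu\le11\kappa L\,q'\mu.\qquad\text{q.e.d.}$$

**Theorem 6.** Assume A.4), rational data, and finite distributions with probabilities at least $p$. Let $0<\eta\le1$, let $d$ be the least integer satisfying (12), and put $D=(2(r+1)/p)^d$. There is a randomized algorithm, with running time polynomial in $D$ and the input length, which returns a point $\hat x\in X$ and a policy $\hat y$ for it. With probability at least $3/4$,

$$c'\hat x+q'E\hat y\le\min_{x\in X}\big\{c'x+(1+11\eta)\,\psi(x)\big\}.$$

The policy is always feasible in every scenario, and it can be evaluated stage by stage within the same time bound.

*Proof.* The space $V$ of real functions of order $d$ has dimension at most $D$. Each conditional expectation in (9) with $|S|\le d$ is bounded by $p^{-d}E|f|$. Hence $\max|f|\le D\,E|f|$ for $f\in V$.

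Put $\theta=\eta/\kappa$. Draw $O(D^3\theta^{-2}\ln(12/\theta))$ independent scenarios, and let $\hat E$ denote the sample mean. The $L_1$ unit sphere of $V$ has a $\theta/4$-net with at most $(12/\theta)^D$ points. By Hoeffding's inequality, with probability at least $3/4$ we have $\big|\hat E|f|-1\big|\le\theta/4$ on this net. In that event the maximum of $\hat E|f|$ on the sphere is at most $(1+\theta/4)/(1-\theta/4)\le1+\theta$. Its minimum is then at least $1-\theta/4-(\theta/4)(1+\theta)\ge1-\theta$. Thus

$$\big|\hat E|f|-E|f|\big|\le\theta\,E|f|\quad\text{for all }f\in V.\tag{14}$$

Since $M=\kappa q$ and $\kappa\ge2$,

$$\Phi(y)=\sum_jq_j\Big[\Big(1-\frac\kappa2\Big)Ey_j+\frac\kappa2E|y_j|\Big]\ge\sum_jq_jE|y_j| .$$

Let $\hat\Phi$ arise from the middle expression by replacing $E|y_j|$ with $\hat E|y_j|$. By (14), $|\hat\Phi-\Phi|\le\eta\Phi/2$ on the rules of order $d$. Hence

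$$\Phi\le\frac{\hat\Phi}{1-\eta/2}\le(1+2\eta)\,\Phi .$$

Minimize $c'x+\hat\Phi(y)/(1-\eta/2)$ over $x\in X$ and the rules of order $d$. The equations $Wy=z$ and nonanticipativity are imposed on the components (9), so they hold identically in $t$. This is a linear program of the stated size. It has an optimal solution when (14) holds; if it has none, take any feasible point.

Repair the resulting rule as in Theorem 1. The estimate follows from Corollary 2 c), because $(1+2\eta)(1+\eta)^2\le1+11\eta$. q.e.d.

If $\kappa$ and $\eta$ are fixed and $1/p$ is polynomial in the input length $I$, the running time is $\exp(O(\log^2I))$. Here both the number of stages and the dimension of the state belong to the input.

## V. Lower Bounds

In the following examples $T=1$, the variable $x$ plays no role, the factors are fair signs entering linearly, and all $M_j=2$. Example b) is the familiar one showing that the $K$-convexity constant of $\ell_1^N$ grows like $\sqrt{\log N}$.

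**Theorem 7.** For every integer $\ell\ge1$ there are problems satisfying A.1)–A.3) with the following properties.

a) $N=4^\ell+1$, $\Psi_1\ge\ell$, and $\psi_{L,1/N}\le3L$ for all $L\ge1$.

b) $N=2^\ell$, $r=\ell$, A.4) holds with $\kappa=2$, $\psi=1$, and for all $d\ge1$, $L\ge1$ and $0\le\varepsilon\le1$,

$$\Psi_d\ge\frac1e\sqrt{\frac{\ell}{2d}},\qquad\psi_{L,\varepsilon}\le3L .$$

c) $\psi=0$ and $\Psi_d>0$ for all $d<\ell$.

*Proof.* The index $w$ always runs through $\{-1,1\}^\ell$.

a) Take independent sign vectors $t^i\in\{-1,1\}^\ell$ for $i=1,\dots,2^\ell$. The variables are $y_{iw}$ and $\vartheta$, the cost is $\vartheta$, and the equations are

$$\sum_wy_{iw}\,w=t^i,\qquad\sum_wy_{iw}-\vartheta=0\qquad(i=1,\dots,2^\ell).$$

The vectors $w$ span positively. Adding equal amounts to $y_{iw}$ and $y_{i,-w}$ raises the second sum without changing the first. Hence the recourse is complete. Setting $y_{iw}=y_{i,-w}=1$ for one $w$ and all $i$, together with $\vartheta=2$, gives repair vectors of cost 2.

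The policy $y_{iw}=L\cdot1_{\{t^i=w\}}$, $\vartheta=L$ shows that $\psi_{L,1/N}\le L+2L(2^\ell+1)/N\le3L$.

A separable rule is affine in the signs. Let $\beta_{iw}$ be the vector of coefficients of $t^i$ in $y_{iw}$. The first equation says that $\sum_ww\beta_{iw}'$ is the identity matrix, so $\sum_ww'\beta_{iw}=\ell$. On the other hand,

$$Ey_{iw}-w'\beta_{iw}=E[y_{iw}\mid t^i=-w]\ge-2^\ell Ey_{iw}^- .$$

Summing over $w$ and averaging over $i$, we obtain

$$\ell\le E\vartheta+\sum_{i,w}Ey_{iw}^-\le\Phi .$$

b) Take one sign vector $t$, the equations $\sum_wy_ww=t$, and all costs equal to 1. Opposite columns provide the repair vectors, and $\Phi(y)=\sum_wE|y_w|$. Every policy has $\sum_wy_w\ge1$. The policy $y_w=1_{\{t=w\}}$ and its multiples therefore give $\psi=1$ and $\psi_{L,\varepsilon}\le3L$.

A polynomial $f$ of degree $d$ in fair signs satisfies $\|f\|_2\le e^d\|f\|_1$ [16, Theorem 9.22]. By Hölder's inequality, $\|f\|_{2d/(2d-1)}\le e\|f\|_1$. Khintchine's inequality gives $\|w't\|_{2d}\le\sqrt{2d\ell}$. So for a rule of order $d$,

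$$\ell=Et't=\sum_wE(y_w\,w't)\le e\sqrt{2d\ell}\ \Phi(y).$$

c) Take the equations $\sum_wy_ww=t$ and $\sum_wy_w-\vartheta=1$, with cost $\vartheta$. Completeness and the repair vectors are as in a). The policy $y_w=1_{\{t=w\}}$, $\vartheta=0$ gives $\psi=0$.

The infimum $\Psi_d$ is attained. If it were zero, an optimal rule would have $\vartheta=0$ and $y\ge0$. It would thus represent each vertex $t$ of the cube as a convex combination of vertices. This forces $y_w=1_{\{t=w\}}$, a polynomial of degree $\ell$. q.e.d.

Take $\varepsilon=1/N$. By a), inequality (4) requires a dilation of order $\log N$ for separable rules. By b), it requires one of order $\sqrt{\log N}$ for every fixed $d$, and a bounded dilation requires $d$ of order $\log N$. These are the orders in $N$ attained by Theorems 2, 4 and 3, respectively. By c), the dilation cannot in general be replaced by a factor in front of $\psi$.

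## VI. Final Remarks

The factors may be vectors with arbitrarily dependent components, except in Theorem 4. An early factor may also affect the rows of all later stages. Right-hand sides generated by a linear time series with independent innovations are therefore included. Independence between the factors and the additive form (2) are used throughout the proofs. Random costs $q$, which are admitted in [13], have not been treated.

For $T=1$ sampling already copes with many factors, at the price of a probabilistic guarantee [18]. In that case the results above add deterministic bounds and explicit policies. For many stages, and under A.4), Theorems 5 and 6 avoid both the scenario tree and a discretization of the state space.

Theorem 7 concerns the approximations (3) for a given matrix $W$. It does not exclude better algorithms of another kind. In particular, it remains open whether the quasi-polynomial time in Theorem 6 can be made polynomial. Nor has it been shown that the factor in Theorem 5, or the dependence on $\kappa$ and $\eta$ in (12), is optimal.

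## References

1. Bampou, D., Kuhn, D.: Scenario-free stochastic programming with polynomial decision rules. Proc. 50th IEEE Conference on Decision and Control (2011)
2. Beckner, W.: Inequalities in Fourier analysis. Ann. of Math. **102**, 159–182 (1975)
3. Bertsimas, D., Goyal, V.: On the power and limitations of affine policies in two-stage adaptive optimization. Math. Program. **134**, 491–531 (2012)
4. Birge, J. R., Wallace, S. W.: A separable piecewise linear upper bound for stochastic linear programs. SIAM J. Control Optim. **26**, 725–739 (1988)
5. Birge, J. R., Wets, R. J.-B.: Sublinear upper bounds for stochastic programs with recourse. Math. Program. **43**, 131–149 (1989)
6. Chan, S. O., Lee, J. R., Raghavendra, P., Steurer, D.: Approximate constraint satisfaction requires large LP relaxations. J. ACM **63** (2016)
7. Chen, X., Sim, M., Sun, P., Zhang, J.: A linear decision-based approximation approach to stochastic programming. Oper. Res. **56**, 344–357 (2008)
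8. El Housni, O., Goyal, V.: On the optimality of affine policies for budgeted uncertainty sets. arXiv:1807.00163
9. Garstka, S. J., Wets, R. J.-B.: On decision rules in stochastic programming. Math. Program. **7**, 117–143 (1974)
10. Hajiaghayi, M. T., Kim, J. H., Leighton, T., Räcke, H.: Oblivious routing in directed graphs with random demands. Proc. 37th ACM Symposium on Theory of Computing (2005)
11. Halman, N., Nannicini, G.: Toward breaking the curse of dimensionality: an FPTAS for stochastic dynamic programs with multidimensional actions and scalar states. arXiv:1811.11680
12. Johnson, W. B., Schechtman, G.: Sums of independent random variables in rearrangement invariant function spaces. Ann. Probab. **17**, 789–808 (1989)
13. Kall, P.: Approximations to stochastic programs with complete fixed recourse. Numer. Math. **22**, 333–339 (1974)
14. Kuhn, D., Wiesemann, W., Georghiou, A.: Primal and dual linear decision rules in stochastic and robust optimization. Math. Program. **130**, 177–209 (2011)
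15. Lan, G.: Complexity of stochastic dual dynamic programming. Math. Program. **191**, 717–754 (2022)
16. O'Donnell, R.: Analysis of Boolean Functions. Cambridge University Press (2014)
17. Pisier, G.: Factorization of Linear Operators and Geometry of Banach Spaces. CBMS Regional Conference Series **60**, Amer. Math. Soc. (1986)
18. Shapiro, A., Nemirovski, A.: On complexity of stochastic programming problems. In: Continuous Optimization, 111–146. Springer (2005)
19. Strassen, V.: The existence of probability measures with given marginals. Ann. Math. Statist. **36**, 423–439 (1965)
20. Swamy, C., Shmoys, D. B.: Sampling-based approximation algorithms for multistage stochastic optimization. SIAM J. Comput. **41**, 975–1004 (2012)
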